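# Exact interpolation in metric spaces by neural networks with O(n/log n) analytic or continuous sigmoidal neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Lin and Xu showed that $n$ neurons with an analytic non-polynomial activation function approximately interpolate $n$ samples in a bounded metric space, provided that some point has distinct distances to all the nodes. We let each neuron receive an affine combination of distances, and we remove both conditions on the space. For non-polynomial entire activation functions, and for the logistic, hyperbolic tangent and softplus functions, $(1+o(1))n/\log_2 n$ neurons then interpolate any $n$ samples exactly. For every analytic non-polynomial function and every continuous sigmoidal function, $(4+o(1))n/\log_2 n$ neurons suffice. On a weighted Hamming cube, every locally Lipschitz activation function needs $(1-o(1))n/\log_2 n$ neurons for almost all data. Hence the first bound is asymptotically optimal in the worst case.

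**Keywords:** Neural networks; Exact interpolation; Metric space; Number of neurons

## 1. Introduction

Consider a set $S=\{x_1,\dots,x_n\}$ of $n\ge 4$ distinct nodes in a metric space $(X,d)$, together with samples

$$\{(x_1,y_1),\dots,(x_n,y_n)\},\qquad y_i\in\mathbb R. \tag{1}$$

A feed-forward neural network (FNN) $N$ interpolates (1) *exactly* if $N(x_i)=y_i$ for all $i$. A class of FNNs interpolates (1) *approximately* if $\max_i|N(x_i)-y_i|$ can be made arbitrarily small within the class. We ask how many hidden neurons are needed. Throughout, $\log$ has base 2.

In Euclidean space, $n$ neurons suffice for every continuous non-polynomial activation function [2, Theorem 5.1]. Sontag [3] lowered the number to about $n/2$ for smooth sigmoids, and explicit approximate interpolants were given in [4]. Fewer neurons are known to suffice under assumptions on the nodes in $\mathbb R^q$: $4\lceil n/q\rceil$ ReLU neurons for nodes in general position [5], and about $2n/q$ analytic non-polynomial neurons for generic nodes [6]. The factor 2 in [6] comes from replacing a derivative by a difference of two neurons. A similar factor occurs for tensor rank [7], where it has recently been removed asymptotically for three-way tensors [8].

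For metric spaces, the closest result is due to Cao, Lin and Xu [1, Theorem 1]. They assume that some $\xi\in X$ has distinct distances to the nodes, that $d(\xi,\cdot)\le b$, and that $\sigma$ is analytic and non-polynomial on $[0,b]$. They conclude that $n$ neurons of the form $\sigma(\theta d(\xi,x)+\beta)$ interpolate (1) approximately. Such a neuron has only three parameters, counting its outer weight, so no refinement with a single distance can bring the number below $n/3$. The results of [5,6] do not settle the case of several distances, because the distance vectors of a metric space need not be in general position.

In this paper a neuron may receive an affine combination of distances. With no assumption on $X$ or $S$, we obtain exact interpolation with $O(n/\log n)$ neurons for all the activation functions of [1, Theorem 1], while the number of weights stays $O(n)$. For a class containing the non-polynomial entire functions, the logistic function, $\tanh$ and softplus, we show that the worst-case number of neurons is asymptotic to $n/\log n$. The proofs show existence and do not bound the size of the weights.

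We use the volume argument of Danzer and Grünbaum [9], the doubling device of [5,6], and a degeneration to coordinate subspaces familiar from the study of secant varieties [10,11]. The main additional steps are Propositions 3 and 5, which together avoid the factor 2.

Section 2 describes the networks and two basic tools. Section 3 proves the asymptotically optimal bound. Sections 4 and 5 treat general analytic and continuous sigmoidal activation functions, and Section 6 gives the lower bound.

## 2. FNN with several distances in the metric space

For distinct $x,x'\in S$ put

$$f_{xx'}:=\frac{d(x',\cdot)-d(x,\cdot)}{d(x,x')}.$$

By the triangle inequality,

$$|f_{xx'}|\le 1\ \text{ on } X,\qquad f_{xx'}(x)=1,\qquad f_{xx'}(x')=-1. \tag{2}$$

A generic linear combination $h$ of these functions is bounded on $X$ and injective on $S$. We fix one. Under the hypotheses of [1] one may take $h=d(\xi,\cdot)$ instead.

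Call $1$, $h$ and the $f_{xx'}$ the *generators*, and let $V$ be their span. A subspace of $V$ is *small* if it is spanned by $1$, $h$ and at most $2\log n+1$ other generators. Let $\sigma$ be defined on an open interval $J$. A function $u$ is *admissible* if it belongs to a small subspace and $u(X)$ lies in a compact subset of $J$. The admissible elements of a small subspace form an open subset of it, which contains the constants in $J$. Our networks are

$$N(x)=\sum_{k=1}^K c_k\,\sigma(u_k(x)),\qquad c_k\in\mathbb R,\quad u_k \text{ admissible}. \tag{3}$$

Like those of [1], they can be arranged in four layers:

- The input layer receives $x\in X$.
- The second layer supplies distances from $x$ and their fixed combination $h(x)$.
- The third layer has $K$ neurons, each with $O(\log n)$ weights.
- The output layer forms the sum (3).

Thus $K=O(n/\log n)$ neurons use $O(n)$ weights, including those of $h$.

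The following Proposition 1 is the argument of [9] for antipodal sets, with an error term allowed.

**Proposition 1.** *Let $\emptyset\ne C\subset S$ and $0\le\eta<1$. Let $H$ be a linear space of functions on $C$ such that, for all distinct $x,x'\in C$, some $e\in H$ satisfies $|e-f_{xx'}|\le\eta$ on $C$. Then*

$$|C|\le\Big(\frac{2}{1-\eta}\Big)^{\dim H}.$$

*Moreover, $\dim V|_C\ge 1+\log|C|$.*

**Proof.** Identify each point of $C$ with its evaluation functional in $H^*$. Let $P$ be the convex hull of $C$ and $k$ its dimension. For $0<\lambda<(1-\eta)/2$, the sets $P_x=(1-\lambda)x+\lambda P$ lie in $P$. If $e$ corresponds to $x,x'$, then (2) gives

$$e\ge(1-\lambda)(1-\eta)-\lambda(1+\eta)=1-\eta-2\lambda>0\quad\text{on }P_x,$$

and similarly $e<0$ on $P_{x'}$. So the $P_x$ are disjoint, and comparing $k$-dimensional volumes gives $|C|\lambda^k\le1$. Let $\lambda\to(1-\eta)/2$. For the last assertion take $\eta=0$ and $H=V|_C$. Since $1\in H$, we then have $k\le\dim H-1$. □

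To count neurons, let $\mathcal N_K\subset\mathbb R^S$ consist of the restrictions to $S$ of the networks (3) with at most $K$ neurons. A continuous map from a finite-dimensional space to $\mathbb R^S$ *has cost $K$* if, on every compact set, it is a uniform limit of continuous maps into $\mathcal N_K$. A subspace of $\mathbb R^S$ has cost $K$ if its inclusion map does. In statements about costs, functions are restricted to $S$.

Costs add when maps are added. A cost is preserved by scalar multiplication, continuous substitution in the argument, and locally uniform limits. It follows that:

- a continuous map into a subspace of cost $K$ has cost $K$;
- the range of a linear map of cost $K$ has cost $K$, by composition with a right inverse;
- costs add when subspaces are added.

**Proposition 2.** *Let $\sigma$ be analytic on $J$.*

*(a) If $\mathbb R^S$ has cost $K$, then $\mathcal N_K=\mathbb R^S$.*

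*(b) Let $U$ be small and $u_0\in U$ admissible. Let $u(\tau,v)$ be a $U$-valued polynomial in $\tau\in\mathbb R^s$ and a vector variable $v$, with $u(0,v)=u_0$. Then*

$$v\mapsto\partial_{\tau_1}\cdots\partial_{\tau_s}\sigma(u(\tau,v))\big|_{\tau=0}$$

*has cost $2^s$. In particular, $\sigma'(u_0)U$ has cost 2, and for $w_1,\dots,w_l\in U$ the span of $\sigma^{(l)}(u_0)w_1\cdots w_l$ has cost $2^l$.*

**Proof.** (a) Given $y\in\mathbb R^S$, choose a continuous map $\Phi$ from the closed unit ball about $y$ into $\mathcal N_K$ with $|\Phi(z)-z|\le1$. The map $z\mapsto y+z-\Phi(z)$ sends this ball into itself. By Brouwer's theorem it has a fixed point $z$, and then $\Phi(z)=y$.

(b) The derivative is the locally uniform limit, as $\varepsilon\to0$, of

$$\varepsilon^{-s}\sum_{t\in\{0,1\}^s}(-1)^{s-t_1-\dots-t_s}\,\sigma(u(\varepsilon t,v)).$$

For $v$ in a compact set and small $\varepsilon$, all the arguments are admissible. The particular cases come from $u=u_0+\tau_1v$ with $v\in U$, and from $u=u_0+v\tau_1w_1+\sum_{i>1}\tau_iw_i$ with $v\in\mathbb R$. □

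## 3. Exact interpolation FNN with asymptotically fewest neurons

We first build blocks in which each additional direction space costs about one neuron rather than two. Write $[s]=\{1,\dots,s\}$ and $a^A=\prod_{i\in A}a_i$.

**Proposition 3.** *Let $\sigma$ be analytic on $J$, let $U$ be small, and let $u_0\in U$ be admissible. Let $Y\subset U$ be a subspace of dimension $p$, and let $a_1,\dots,a_s\in U$ with $s\ge5$. Then*

$$W(u_0):=\sum_{A\subset[s],\ |A|\le0.55s}\sigma^{(|A|+1)}(u_0)\,a^A\,Y \tag{4}$$

*has cost $2^s+4p^2\,2^{0.6s}$.*

**Proof.** For a family $v=(v_A)_{|A|\le0.55s}$ of elements of $Y$, put

$$u(\tau,v)=u_0+\sum_{i=1}^s\tau_ia_i+\sum_{|A|\le0.55s}\tau^{[s]\setminus A}\,v_A.$$

The map $G(v)$ obtained from Proposition 2(b) has cost $2^s$. By the chain rule,

$$G(v)=\sum_\pi\sigma^{(|\pi|)}(u_0)\prod_{T\in\pi}\partial_Tu(0,v),$$

where $\pi$ runs over the partitions of $[s]$ and $\partial_T=\prod_{i\in T}\partial_{\tau_i}$.

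Call $T$ *large* if $|T|\ge0.45s$. Then $\partial_Tu(0,v)$ equals $a_i$ if $T=\{i\}$, equals $v_{[s]\setminus T}$ if $T$ is large, and vanishes otherwise. A partition has at most two large parts, so $G=G_0+G_1+G_2$ according to their number. Here $G_0$ is constant, and $G_1$ is linear with range $W(u_0)$. If $e_1,\dots,e_p$ is a basis of $Y$, then $G_2$ takes values in the span of

$$\sigma^{(|D|+2)}(u_0)\,a^De_ie_j,\qquad |D|\le0.1s,\quad 1\le i,j\le p.$$

By Proposition 2(b), this span has cost

$$4p^2\sum_{l\le0.1s}\binom sl2^l\le4p^2\,16^{0.1s}\sum_{l=0}^s\binom sl8^{-l}=4p^2\,2^{0.4s}\Big(\frac98\Big)^s\le4p^2\,2^{0.6s}.$$

Hence $G_0+G_1=G-G_2$ has the stated cost. So does $G_1(v)=\lim_{\lambda\to\infty}\lambda^{-1}(G_0+G_1(\lambda v))$, and so does its range. □

The next two propositions show that such a block can have nearly $2^s\log|B|$ dimensions on any large set $B\subset S$. In both, we fix $B$ with $|B|\ge2$ and write

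$$F=V|_B,\qquad p=\dim F\ge2,\qquad \|v\|_C=\max_{x\in C}|v(x)|.$$

For each nonempty $C\subset B$, John's ellipsoid theorem [13], applied to $F|_C$, gives a quadratic form $Q_C$ on $F$ with

$$\|v\|_C^2\le Q_C(v)\le p\,\|v\|_C^2. \tag{5}$$

The form $Q_B$ is positive definite.

**Proposition 4.** *For every nonempty $C\subset B$ there is a subspace $F_C\subset F$ such that*

$$\dim F_C\ge\log|C|-2,\qquad \|v\|_C\ge p^{-2}\|v\|_B\quad(v\in F_C).$$

**Proof.** Diagonalizing $Q_C$ with respect to $Q_B$ gives a $Q_B$-orthogonal decomposition $F=F_C\oplus F'$, with $Q_C\ge p^{-3}Q_B$ on $F_C$ and $Q_C\le p^{-3}Q_B$ on $F'$. The norm inequality follows from (5).

For distinct $x,x'\in C$ write $f_{xx'}|_B=e+e'$ in this decomposition. Then

$$\|e'\|_C^2\le p^{-3}Q_B(e')\le p^{-3}Q_B(f_{xx'})\le p^{-2}.$$

Apply Proposition 1 to $F_C|_C$ with $\eta=1/p$. Since $(1-1/p)^{-p}\le4$, we get $|C|\le4\cdot2^{\dim F_C}$. □

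**Proposition 5.** *If $s\ge2$ and $2^s\ge p$, there are $a_1,\dots,a_s\in F$ such that*

$$\dim\sum_{A\subset[s]}a^AF\ \ge\ 2^s(\log|B|-16s^3).$$

**Proof.** We may assume $\log|B|>16s^3$. Put $\gamma=2^{-4s}$ and $\delta=2^{-7s^2}$. For $j=0,\dots,s$ we construct $a_1,\dots,a_j$, a family $\mathcal C_j$ of $2^j$ disjoint subsets of $B$, and functions $P_C\in\operatorname{span}\{a^A:A\subset[j]\}$ for $C\in\mathcal C_j$, such that

$$|C|\ge2^{-15s^2j}|B|,\qquad |P_C-\mathbf 1_C|\le\delta(2/\gamma)^j\ \text{ on }\bigcup\mathcal C_j. \tag{6}$$

Start with $\mathcal C_0=\{B\}$ and $P_B=1$. Suppose stage $j<s$ is complete. Every $C\in\mathcal C_j$ has at least two points.

*Choice of $a_{j+1}$.* Let $e_1,\dots,e_p$ be a $Q_B$-orthonormal basis of $F$. Put $a=p^{-1}\sum_i\omega_ie_i$, with the $\omega_i$ independent and uniform on $[-1,1]$. Then $\|a\|_B\le1$.

For distinct $x,x'\in B$ we have $Q_B(f_{xx'})\le p$, so the coefficients of $f_{xx'}$ in this basis have absolute sum at most $p$. By (2), some $i$ has $|e_i(x)-e_i(x')|\ge2/p$. Conditioning on the variables other than $\omega_i$ gives

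$$\Pr\big(|a(x)-a(x')|\le2\gamma\big)\le\gamma p^2.$$

For each $C\in\mathcal C_j$, consider the proportion of ordered pairs of distinct points of $C$ for which this event occurs. The sum of these proportions has expectation at most $2^s\gamma p^2\le1/4$. Fix $a_{j+1}=a$ so that the sum is at most $1/4$.

*Splitting the sets.* Each $C\in\mathcal C_j$ now contains at least $|C|^2/4$ ordered pairs with $|a(x)-a(x')|>2\gamma$. Partition $[-1,1]$ into $2/\delta$ intervals of length $\delta$. Some ordered pair of intervals receives at least $\delta^2|C|^2/16$ of these pairs. The two intervals are different, since $\delta<2\gamma$. Their preimages $C',C''\subset C$ therefore are disjoint and satisfy

$$|C'|,\ |C''|\ \ge\ \delta^2|C|/16\ \ge\ 2^{-15s^2}|C|.$$

Let $\alpha',\alpha''$ be the values of $a$ at one such pair, and put

$$\ell'=\frac{a-\alpha''}{\alpha'-\alpha''},\qquad \ell''=1-\ell',\qquad P_{C'}=P_C\ell',\qquad P_{C''}=P_C\ell''.$$

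Let $\mathcal C_{j+1}$ consist of all the sets $C',C''$. We have $|\ell'|\le1/\gamma$ on $B$ and $|\ell'-\mathbf 1_{C'}|\le\delta/\gamma$ on $C'\cup C''$. Hence, on $\bigcup\mathcal C_{j+1}$,

$$|P_{C'}-\mathbf 1_{C'}|\le|P_C-\mathbf 1_C|\,|\ell'|+|\mathbf 1_C\ell'-\mathbf 1_{C'}|\le\frac{\delta(2/\gamma)^j+\delta}{\gamma}\le\delta(2/\gamma)^{j+1}.$$

The same holds for $C''$, which completes the induction.

*The dimension.* We claim that $(v_C)\mapsto\sum_CP_Cv_C$ is injective on $\bigoplus_{C\in\mathcal C_s}F_C$. Suppose the sum vanishes, and choose $C$ with $\|v_C\|_B$ largest. On $C$ we have $v_C=\sum_{D\in\mathcal C_s}(\mathbf 1_D-P_D)v_D$. Proposition 4 and (6) give

$$p^{-2}\|v_C\|_B\le\|v_C\|_C\le2^s\delta(2/\gamma)^s\|v_C\|_B=2^{2s-3s^2}\|v_C\|_B.$$

Since $2^{2s-3s^2}<2^{-2s}\le p^{-2}$, all the $v_D$ vanish. The range of this injective map lies in $\sum_Aa^AF$, and each $F_C$ has dimension at least $\log|B|-15s^3-2$. This proves Proposition 5. □

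To make different blocks independent of each other, we use the following condition on an analytic function $\sigma$.

**(E)** There is a holomorphic function $g$ on a connected open set $\Omega\subset\mathbb C$ that coincides with $\sigma'$ on an open subinterval of $J\cap\Omega$. There are complex numbers $z_\nu$, $\alpha_\nu\ne0$ and $\rho_\nu\ne0$ such that, for each $R>0$, the disc $|z-z_\nu|\le R|\rho_\nu|$ lies in $\Omega$ for large $\nu$, and

$$\alpha_\nu\,g(z_\nu+\rho_\nu z)\to e^z\quad\text{uniformly for }|z|\le R.$$

The logistic function $1/(1+e^{-t})$ and softplus $\ln(1+e^t)$ satisfy (E) with $z_\nu=-\nu$, $\rho_\nu=1$ and $\alpha_\nu=e^\nu$. For $\tanh$, take $z_\nu=-\nu$, $\rho_\nu=1/2$ and $\alpha_\nu=e^{2\nu}/4$. In these cases $\Omega$ is the complement of the poles of $g$.

Every non-polynomial entire function also satisfies (E). Indeed, $g=\sigma'$ is then transcendental. Wiman–Valiron theory (see [12, Theorems 2.1 and 2.2]) provides $z_\nu\to\infty$ with $g(z_\nu)\ne0$, and $\kappa_\nu\to\infty$, such that

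$$g(z)\sim(z/z_\nu)^{\kappa_\nu}g(z_\nu)\quad\text{uniformly for }|z-z_\nu|<|z_\nu|\kappa_\nu^{-2/3}.$$

Take $\rho_\nu=z_\nu/\kappa_\nu$ and $\alpha_\nu=1/g(z_\nu)$. In all these examples $J$ may be any open interval.

**Proposition 6.** *Let $\sigma$ satisfy (E), and let $L\subset\mathbb R^S$ be a subspace of codimension $m\ge1$. There is a set $B\subset S$ with $|B|=m$ that has the following property. For any $w_1,\dots,w_q\in\mathbb R^S$ and integers $l_1,\dots,l_q\ge1$, some admissible $u_0=\beta+\theta h$ satisfies*

$$\dim\Big(L+\operatorname{span}\{\sigma^{(l_j)}(u_0)w_j\}_j\Big)\ge\dim L+\dim\operatorname{span}\{w_j|_B\}_j.$$

**Proof.** Order $S$ by increasing values of $h$, and take an echelon basis of $L$. It has the form $(b_x)_{x\in S\setminus B}$ with $|B|=m$, where $b_x(x)=1$ and $b_x(x')=0$ whenever $h(x')<h(x)$. Thus

$$e^{-t(h-h(x))}b_x\to\mathbf 1_{\{x\}}\qquad(t\to+\infty).$$

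After discarding some $w_j$, we may assume that the $w_j|_B$ are independent. Then the $w_j$ and the $\mathbf 1_{\{x\}}$, $x\notin B$, are independent. Hence, for some large fixed $t$, so are the vectors $e^{th}w_j$ and $b_x$. Choose a nonzero maximal minor of their matrix.

Let $\Delta(\beta,\theta)$ be the same minor with $g^{(l_j-1)}(\beta+\theta h)w_j$ in place of $e^{th}w_j$. It is holomorphic on $\{(\beta,\theta)\in\mathbb C^2:\beta+\theta h(S)\subset\Omega\}$. Let $\Omega^*$ be the component of this set containing $\Omega\times\{0\}$. For large $\nu$, the segment from $(z_\nu,0)$ to $(z_\nu,\rho_\nu t)$ lies in $\Omega^*$. Differentiating the limit in (E) gives

$$\alpha_\nu\rho_\nu^{\,l_j-1}g^{(l_j-1)}(z_\nu+\rho_\nu th)\to e^{th}\quad\text{on }S.$$

So $\Delta(z_\nu,\rho_\nu t)\ne0$ for large $\nu$.

Take $\beta_0$ in the subinterval from (E). By the identity theorem, $\Delta$ is nonzero at real points arbitrarily near $(\beta_0,0)$. Such a point gives the required $u_0$. □

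These propositions yield the main result of the paper.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\sigma$ be analytic on an open interval and satisfy (E). For every metric space $(X,d)$ and every sample set (1), some FNN (3) with*

$$K\le\frac{n}{\log n}\Big(1+C_0\frac{(\log\log n)^3}{\log n}\Big)$$

*neurons interpolates (1) exactly.*

**Proof.** Starting from $L=\{0\}$, we enlarge $L$ until it equals $\mathbb R^S$ and add up the costs. Proposition 2(a) then gives the network. At a given stage, let $m\ge1$ be the codimension of $L$, take $B$ from Proposition 6, and put $r=\log m$ and $p=\dim V|_B$. Proposition 1 gives $p\ge r+1$.

If $1\le q\le\min(p,2\log n+1)$, we can choose $q$ generators that are independent on $B$. They lie in a small subspace $U$. By Propositions 2(b) and 6, adding a suitable $\sigma'(u_0)U$ to $L$ gains at least $q$ dimensions at cost 2. Call this a *simple step*. Simple steps with $q=1$ show that $2n$ neurons always suffice. We may therefore assume that $n$ exceeds an absolute constant.

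*Case 1: $m<n/\log^2n$.* Make a simple step with $q=1$. All the steps in this case together cost at most $2n/\log^2n$.

*Case 2: $m\ge n/\log^2n$ and $p\ge2r$.* Make a simple step with $q=\lceil2r\rceil$. It gains at least $r$ dimensions per unit of cost.

*Case 3: $m\ge n/\log^2n$ and $p<2r$.* Let $Y$ be spanned by $p$ generators whose restrictions form a basis of $V|_B$. Then $Y$ lies in a small subspace. Put $s=\lceil200\ln p\rceil$, and choose $a_1,\dots,a_s\in Y$ whose restrictions are as in Proposition 5.

By Hoeffding's inequality, at most $2^se^{-s/200}\le2^s/p$ sets $A\subset[s]$ have $|A|>0.55s$. Omitting them loses at most $2^s$ dimensions. By Proposition 6, adding the space (4) to $L$, with a suitable $u_0$, therefore gains at least

$$2^s(r-16s^3-1)$$

dimensions. Since $2^{-0.4s}\le p^{-55}$, Proposition 3 bounds the cost by

$$2^s(1+4p^{-53})\le2^s(1+1/r).$$

Here $s=O(\log\log n)$, so the gain is positive. It is at least $r-16s^3-2$ per unit of cost.

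In Cases 2 and 3 we have $r\ge\log n-2\log\log n$, and the total gain is at most $n$. Hence $\mathbb R^S$ has cost

$$\frac{n}{\log n-O((\log\log n)^3)}+\frac{2n}{\log^2n},$$

with an absolute implied constant. This proves Theorem 1. □

## 4. Exact interpolation FNN with general analytic activation function

Without (E), we group the nodes by means of a theorem of Bonnice and Edelstein [14], which rests on Hansen's theorem [15] (see also [16, Corollary 1.1]). It states that a finite set of nonzero, pairwise non-proportional real vectors of rank at least $2k-1$ contains $k$ independent vectors whose span contains no other vector of the set.

**Proposition 7.** *There are a partition $S=I_1\cup\dots\cup I_M$, small subspaces $U_k$, and functions $\varphi_k\in U_k$ and $v_x\in U_k$ $(x\in I_k)$ such that*

$$v_x|_{I_k}=\mathbf 1_{\{x\}},\qquad\varphi_k|_{I_k}=0,\qquad\varphi_k\text{ has no zero on }I_l\text{ for }l>k, \tag{7}$$

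*and*

$$M\le\sum_{j=1}^n\frac{2}{\log(2j)}=(2+o(1))\frac n{\log n}.$$

**Proof.** Let $B$ be the set of nodes not yet used, and $m=|B|\ge1$. By Proposition 1, some small $U$ has $p:=\dim U|_B\ge\log(2m)$. Since $1,h\in U$, the evaluation functionals of the points of $B$ on $U$ are nonzero and pairwise non-proportional. They have rank $p$.

The quoted theorem gives $I\subset B$ with $|I|=\lceil p/2\rceil$ whose functionals are independent and span none of the others. Independence gives the $v_x$. A generic $\varphi\in U$ vanishing on $I$ has no zero on $B\setminus I$. Remove $I$ and repeat. At each step,

$$\sum_{m-|I|<j\le m}\frac2{\log(2j)}\ge\frac{2|I|}{\log(2m)}\ge1,$$

and summing over the steps bounds $M$. □

**Proposition 8.** *Let $g$ be holomorphic near $\beta_0$ and have no meromorphic continuation to $\mathbb C$. If $h_1<\dots<h_n$, then the functions*

$$(\beta,\theta)\mapsto\prod_{i\in A}g(\beta+\theta h_i),\qquad A\subset[n],$$

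*are linearly independent near $(\beta_0,0)$.*

**Proof.** Let $D$ be the largest open disc about $\beta_0$ to which $g$ extends meromorphically. Suppose the products with $A\subset[k]$ are dependent, with $k$ minimal. Put $z=\beta+\theta h_k$ and $d_i=h_k-h_i>0$ for $i<k$. A nontrivial relation reads

$$g(z)P_1(z,\theta)+P_0(z,\theta)=0, \tag{8}$$

where $P_0,P_1$ are linear combinations of products of the $g(z-\theta d_i)$, $i<k$. By minimality, $P_1\not\equiv0$. Both functions are meromorphic on the convex open set

$$T=\{(z,\theta):z-\theta d_i\in D\text{ for all }i<k\},$$

and (8) persists on the convex set $T\cap\{z\in D\}$.

Let $\zeta\in\partial D$. For small $\varepsilon>0$, the point $(\zeta,\varepsilon(\zeta-\beta_0))$ lies in $T$. Choose a product of discs $D_\zeta\times D'\subset T$ centred at it, and $\theta\in D'$ with $P_1(\cdot,\theta)\not\equiv0$ on $D_\zeta$. Then $-P_0(\cdot,\theta)/P_1(\cdot,\theta)$ continues $g$ meromorphically to $D_\zeta$.

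These continuations agree, because every nonempty intersection $D_\zeta\cap D_{\zeta'}$ is connected and meets $D$. By compactness of $\partial D$, the function $g$ extends to a larger disc, a contradiction. □

The next theorem covers all the activation functions of [1, Theorem 1].

**Theorem 2.** *Let $\sigma$ be analytic and non-polynomial on an open interval $J$. For every metric space and every sample set (1), some FNN (3) with at most $(4+o(1))n/\log n$ neurons interpolates (1) exactly. The term $o(1)$ depends only on $n$.*

**Proof.** Fix $\beta_0\in J$ and put $g=\sigma'$. If $g$ extends to an entire function, Theorem 1 applies. Otherwise use Proposition 7. For $u_k\in U_k$, let $\Delta(u_1,\dots,u_M)$ be the determinant whose columns are

$$\big(g(u_k)v_x\big)\big|_S,\qquad x\in I_k,\quad1\le k\le M.$$

It suffices to show that $\Delta\not\equiv0$ near the point $u_1=\dots=u_M=\beta_0$. For then $\mathbb R^S=\sum_k\sigma'(u_k)U_k$ with admissible $u_k$, and Proposition 2 gives $\mathcal N_{2M}=\mathbb R^S$.

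Suppose first that $g$ has no meromorphic continuation to $\mathbb C$. The determinant is a polynomial in the quantities $g(u_k(x'))$, $x'\in S$. It has degree at most one in each, since each occurs in only one row. This polynomial is nonzero: replacing $g(u_k(x'))$ by $\mathbf 1_{I_k}(x')$ gives the identity matrix. Put $u_k=\beta_k+\theta_kh$. By Proposition 8, applied to each pair $(\beta_k,\theta_k)$ separately, the monomials become linearly independent functions. Thus $\Delta\not\equiv0$.

In the remaining case $g$ extends meromorphically to $\mathbb C$ and has a pole, say $g(z)\sim c(z-z_0)^{-q}$. Then $\Delta$ is meromorphic on the complexification of $U_1\times\dots\times U_M$. Put $u_k=z_0+\varepsilon(\varphi_k+t)$. For $x'\in S$,

$$\lim_{t\to0}\ \lim_{\varepsilon\to0}\ c^{-1}(\varepsilon t)^qg(u_k(x'))=\lim_{t\to0}\Big(\frac{t}{\varphi_k(x')+t}\Big)^q=\begin{cases}1,&\varphi_k(x')=0,\\0,&\varphi_k(x')\ne0.\end{cases}$$

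By (7), the limit of the rescaled matrix is block triangular with identity diagonal blocks. So $\Delta\not\equiv0$, and the identity theorem gives the same conclusion near the required point. This proves Theorem 2. □

## 5. Exact interpolation FNN with sigmoidal activation function

The same partition works for sigmoidal functions with no smoothness.

**Theorem 3.** *Let $\sigma:\mathbb R\to\mathbb R$ be continuous, with limit 0 at $-\infty$ and limit 1 at $+\infty$. For every metric space and every sample set (1), some FNN (3) with at most*

$$\sum_{j=1}^n\frac{4}{\log(2j)}=(4+o(1))\frac{n}{\log n}$$

*neurons interpolates (1) exactly.*

**Proof.** Use the notation of Proposition 7, and write $\|\sigma\|=\sup|\sigma|$. Choose $T>0$ and $t_0$ with $\sigma(-T)<1/4$, $\sigma(T)>3/4$ and $\sigma(t_0)=1/2$. Choose $c_M,\dots,c_1$ successively so that

$$\frac{c_k}4>\max_i|y_i|+1+2\|\sigma\|\sum_{l>k}c_l. \tag{9}$$

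For $z\in[-T,T]^S$ and $A>0$ put

$$N_z=\sum_{k=1}^Mc_k\Big[\sigma\Big(A\varphi_k+\sum_{x\in I_k}z_xv_x\Big)-\sigma(A\varphi_k+t_0)\Big].$$

Let $x=x_i\in I_k$. By (7), the $k$th term of $N_z(x)$ equals $c_k(\sigma(z_x)-1/2)$. The terms with index $l>k$ total at most $2\|\sigma\|\sum_{l>k}c_l$ in absolute value. Those with $l<k$ tend to zero as $A\to\infty$, uniformly in $z$, because $\varphi_l(x)\ne0$. Fix $A$ so that their absolute sum is at most 1 at every node.

By (9), $N_z(x_i)-y_i$ is positive on the face $z_{x_i}=T$ and negative on the face $z_{x_i}=-T$. The Poincaré–Miranda theorem gives a common zero $z$ of these $n$ continuous functions. The network $N_z$ has $2M$ neurons and interpolates (1). □

Continuity cannot simply be dropped. For the Heaviside function, $\mathcal N_K$ is a finite union of subspaces of dimension at most $K$, so interpolating all data requires $K\ge n$.

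## 6. Lower bound for exact and approximate interpolation FNNs

Let $q=\lceil\log n\rceil$, and equip $X=\{0,1\}^q$ with the metric

$$d(x,x')=\sum_{i=1}^q2^{-i}\,|x^{(i)}-x'^{(i)}|. \tag{10}$$

The distances from $\xi=0$ are distinct and less than 1, so this space satisfies even the hypotheses of [1]. A standard parameter count, as in [3,6], gives the following bound.

**Theorem 4.** *Let $S$ be any $n$ points of the space (10), and suppose*

$$K<\frac{n}{\lceil\log n\rceil+2}.$$

*Let $\mathcal Y\subset\mathbb R^n$ be the set of data interpolated exactly by networks $\sum_{k=1}^Kc_k\sigma(u_k)$, where each $u_k$ is any affine combination of distances with values in the domain of $\sigma$.*

*(a) If $\sigma$ is locally Lipschitz, then $\mathcal Y$ has measure zero.*

*(b) Suppose that $\sigma$ is the restriction to a compact interval of a function analytic near that interval, or is the logistic function, $\tanh$ or softplus on $\mathbb R$. Then the closure of $\mathcal Y$ has measure zero. Hence approximate interpolation also fails for almost all data.*

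**Proof.** On $\{0,1\}^q$, the function $|x^{(i)}-\xi^{(i)}|$ is either $x^{(i)}$ or $1-x^{(i)}$. So every $u_k$ is an affine function of the $q$ coordinates. It follows that $\mathcal Y$ is the image of a subset of $\mathbb R^{K(q+2)}$, where $K(q+2)<n$.

In (a) the parametrization is locally Lipschitz, so its image has measure zero. In (b) it is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [17]. In such a structure, neither a definable map nor taking the closure increases dimension [18, Chapter 4]. Thus the closure of $\mathcal Y$ is definable of dimension less than $n$, and has measure zero. □

Theorems 1 and 4 show that, for every analytic $\sigma$ satisfying (E), the least number of neurons that interpolates every $n$-point sample in every metric space is

$$(1+o(1))\,\frac{n}{\log_2n}.$$

For the other analytic non-polynomial functions, such as $\arctan$, and for locally Lipschitz sigmoidal functions, Theorems 2–4 determine the order $n/\log n$ but leave the leading constant between 1 and 4.
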